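# A Contraction Principle for Nonlinear Supervised and Semi-Supervised AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised AUC optimization compares a few labeled instances with a large unlabeled pool, and the resulting risk estimate is unbiased without the class prior. Whether this estimate is substantially more accurate than the supervised one over a rich nonlinear model has remained unclear. The obstacle is that the AUC loss is pairwise and discontinuous, so sharp analyses have relied on VC-type conditions. In this paper, we prove a contraction principle for this loss. If the scores lie in $[0,1]$ and have densities at most $B$, the estimation error of the empirical AUC oscillates over any class of scorers by at most a constant times $B(\mathfrak R_n+1/n)$. Here $\mathfrak R_n$ is the ordinary Rademacher complexity of the scores. The bound involves no margin, dimension or logarithm, and it applies to arbitrarily small subclasses. It gives the rate $O(B/\sqrt n)$ for the exact AUC over a kernel ball, a rate which fails for accuracy. Applied to ranks, it needs no assumption on the scorers or the distribution. We deduce that unlimited unlabeled data reduce the oscillation of the prior-free semi-supervised risk by at most a factor of order $1/\min(\pi,1-\pi)$, up to explicit additive terms, where $\pi$ is the class prior. This factor is optimal.

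## 1 Introduction

Semi-supervised learning is attractive when labels are scarce, but most of its guarantees require a link between the labels and the distribution of the instances. The area under the ROC curve (AUC) appears to be an exception. Sakai et al. [2018] rewrote the AUC risk using unlabeled data without such a link, and Xie and Li [2018] removed the need for the class prior. Shi et al. [2019] then scaled a surrogate of this objective, the *PNU risk*, to kernel models and millions of unlabeled instances.

There is a concrete reason to expect a large gain. The supervised empirical AUC is a two-sample U-statistic. It splits into a linear part, called its Hájek projection, and a degenerate pairwise remainder. Comparing each labeled instance with an unlimited unlabeled pool removes the remainder entirely. For a class of VC dimension $V$, the remainder is only $O(V/n)$ [Clémençon et al., 2008]. For kernel models, however, $V$ is infinite, and the remainder might dominate.

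To decide this, one has to control the exact AUC over an arbitrary class. For a Lipschitz loss, the contraction principle of Ledoux and Talagrand [1991] reduces such a problem to the Rademacher complexity of the scores. The AUC loss is a step function, and smoothing it costs a square root. Table 1 summarizes the available approaches.

| Approach | Reference | Requirement | Bound |
|---|---|---|---|
| Rank-shatter coefficients | [Agarwal et al., 2005] | VC dimension $V$ | $\sqrt{V\log n/n}$ |
| Hoeffding decomposition | [Clémençon et al., 2008] | VC dimension $V$ | linear part $+\,V/n$ |
| Margin bound combined with a density bound | [Mohri et al., 2018] | score densities $\le B$ | $\sqrt{B\mathfrak R_n}$ |
| Contraction for scores | This paper | score densities $\le B$ | $B(\mathfrak R_n+1/n)$ |
| Contraction for ranks | This paper | none | $\mathfrak R_n(\text{ranks})+1/n$ |

*Table 1: Bounds, up to constants, on the oscillation of the AUC estimation error with $n$ labeled instances per class. In the last row, ranks are taken under the balanced mixture of the two classes.*

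We show that the square root is unnecessary. The proof replaces empirical ranks by soft ranks, which are Lipschitz in both $\ell_1$ and $\ell_2$. The two kinds of rank differ only where many scores crowd into a short interval. We then show that the crowding a class can create is itself bounded by its Rademacher complexity.

**Contributions.**

1. We prove a contraction principle for the exact AUC loss, with Bernstein-type moment bounds (Theorem 1).
2. We obtain dimension-free global and local bounds for kernel models, and a uniform Hájek projection theorem for Donsker classes (Corollaries 1 and 2).
3. For every class and distribution, we bound the gain of the PNU risk over the supervised risk by a factor depending only on the class prior (Theorem 2). Consequently, rates down to $1/n$ that standard localization gives for the PNU risk also hold without unlabeled data (Corollary 3).

## 2 Related Works

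We review generalization bounds for the AUC and results on the value of unlabeled data.

### 2.1 Generalization Bounds for the AUC

Uniform bounds for U-statistics usually rest on the entropy of the pairwise loss class [Nolan and Pollard, 1987; Sherman, 1993]. Clémençon et al. [2008] bounded the degenerate remainder by Rademacher chaos quantities and evaluated them for VC classes. Clémençon et al. [2021] treated two-sample rank processes under VC and smoothness conditions. Our bound involves only a first-order process of the scores.

Closest in technique are chain rules that compose a class with a family of Lipschitz maps [Chu and Raginsky, 2023; Boedihardjo, 2024]. These also rely on majorizing measures or the Bernoulli theorem. They can control the Wasserstein error of the score distributions. That error is typically of order $n^{-1/2}$ even for one scorer, so it does not yield a local bound with additive term $1/n$. The soft rank we use is due to Blondel et al. [2020], who introduced it for differentiable programming.

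### 2.2 The Value of Unlabeled Data

In binary classification, unlabeled data do not improve distribution-free minimax rates [Ben-David et al., 2008; Göpfert et al., 2019], although they can help for particular marginals [Golovnev et al., 2019]. Dughmi and Pour [2026] give a recent account. For the AUC, Sakai et al. [2018] proved generalization upper bounds and a variance reduction for a fixed scorer. Our Theorem 2 compares the supervised and semi-supervised objectives directly, on each distribution and each class.

## 3 Preliminaries

Throughout, $C$ is a universal constant that may change from line to line. The $\varepsilon_i$ are independent uniform signs, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. All suprema are assumed measurable.

### 3.1 Supervised AUC Optimization

Let $P$ and $Q$ be the distributions of positive and negative instances. With $l_{01}(u,v)=(1-\operatorname{sign}(u-v))/2$, the AUC risk of a scorer $f$ is
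$$R(f)=1-\mathrm{AUC}(f)=\mathbb E_{x\sim P,\,x'\sim Q}\,l_{01}(f(x),f(x')).$$
We observe independent instances $z_1,\dots,z_n\sim P$ and $z_{n+1},\dots,z_{2n}\sim Q$, with empirical measures $\hat P$ and $\hat Q$. The supervised risk $\hat R_{\rm PN}$ is obtained by replacing $P,Q$ with $\hat P,\hat Q$. We write $Ph=\int h\,dP$.

### 3.2 Semi-Supervised AUC Optimization

Unlabeled instances follow $U=\pi P+(1-\pi)Q$, where $0<\pi<1$. For a distribution $W$, define the *rank function*
$$G_f^W(x)=W\{f<f(x)\}+\tfrac12W\{f=f(x)\}.$$
We have $PG_f^P=QG_f^Q=\frac12$ and $QG_f^P=1-PG_f^Q=R(f)$. This gives the identity of Xie and Li [2018],
$$R(f)=\tfrac12-PG_f^U+QG_f^U.$$
With unlimited unlabeled data and $\gamma\in[0,1]$, the PNU risk is
$$\hat R_\gamma(f)=\gamma\hat R_{\rm PN}(f)+(1-\gamma)\big(\tfrac12-\hat PG_f^U+\hat QG_f^U\big).$$

Let $Z_\gamma=\hat R_\gamma-R$, so that $Z_1$ is the supervised error. An error shared by all scorers does not affect optimization. We therefore measure accuracy over a class $\mathcal F$ by
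$$\operatorname{Osc}_\gamma(\mathcal F)=\mathbb E\sup_{f,f'\in\mathcal F}|Z_\gamma(f)-Z_\gamma(f')|.$$
By Jensen's inequality, replacing $U$ with a finite independent sample can only increase this quantity.

### 3.3 Bernoulli Processes

For a bounded set $T\subset\mathbb R^m$, let $w(T)=\mathbb E\sup_{t\in T}\langle\varepsilon,t\rangle$. Distances and diameters are Euclidean. A sequence of sets $S_k\subset\mathbb R^m$ is *admissible* if $|S_0|=1$ and $|S_k|\le2^{2^k}$. We use three known facts.

**(F1)** [Bednorz and Latała, 2014; Talagrand, 2021]. There are sets $T_1,T_2$ with $T\subset T_1+T_2$ and an admissible sequence such that
$$\sup_{t\in T_1}\|t\|_1\le Cw(T),\qquad \sup_{t\in T_2}\sum_{k\ge0}2^{k/2}\operatorname{dist}(t,S_k)\le Cw(T).$$
Conversely, $w(T)\le C\sup_{t\in T}\sum_k2^{k/2}\operatorname{dist}(t,S_k)$ for every admissible sequence.

**(F2)** [Ledoux and Talagrand, 1991, Chapter 4]. We have $\operatorname{diam}T\le Cw(T)$. For $t_0\in T$ and $q\ge1$,
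$$\Big\|\sup_{t\in T}|\langle\varepsilon,t-t_0\rangle|\Big\|_{L^q}\le2w(T)+C\sqrt q\operatorname{diam}T.$$

**(F3)** Talagrand's inequality, in the form of [Giné et al., 2000]. Let $V=\sup_h|\sum_i\varepsilon_ih(z_i)|$, where the $z_i$ are independent, $|h|\le1$ and $\sum_i\mathbb Eh(z_i)^2\le v$. Then $\|V\|_{L^q}\le C(\mathbb EV+\sqrt{qv}+q)$ for $q\ge1$.

## 4 Soft Ranks and Crowding

### 4.1 Soft Ranks

Fix $\lambda>0$. For $t\in\mathbb R^m$, define
$$v(t)=\arg\min_v\Big\{\tfrac12\|v-\lambda t\|_2^2+\sum_{i<j}|v_i-v_j|\Big\},\qquad s(t)=\lambda t-v(t).$$
The *soft rank* $s(t)$ is the projection of $\lambda t$ onto the centered permutohedron.

**Lemma 1 (Soft ranks).**

(a) For $p\in\{1,2\}$ and all $t,t'$, we have $\|s(t)-s(t')\|_p\le2\lambda\|t-t'\|_p$.

(b) Let $t_i=\psi(f_i)$ for real numbers $f_i$ and a nondecreasing $\psi$, and let $\rho_i=\sum_j\operatorname{sign}(f_i-f_j)$. There is a family $\mathcal J$ of disjoint index sets, on each of which $f_i$ is not constant, such that
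$$\max_{i,j\in J}|t_i-t_j|\le\frac{2|J|}{\lambda}\quad(J\in\mathcal J),\qquad\|\rho-s(t)\|_1\le2\sum_{J\in\mathcal J}|J|^2.$$

### 4.2 Crowding

The AUC depends only on the order of the scores. We therefore allow each $f\in\mathcal F$ a *proxy* $g_f=\psi_f\circ f$, where $\psi_f:\mathbb R\to[0,1]$ is nondecreasing and does not depend on the sample. Put
$$t_f=(g_f(z_i))_{i\le2n},\qquad T=\{t_f:f\in\mathcal F\}.$$

Fix $B\ge1$. A *tent* is a function $y\mapsto(r-|y-c|)_+$. Its radius $r$ is a power of two in $[2^{-7}/(nB),1]$, and its center $c$ lies in $(r/4)\mathbb Z\cap[0,1]$.

For a set $\mathcal T$ of tents, let $\phi_{\mathcal T}$ be their pointwise maximum, with $\phi_\emptyset=0$. This function is $1$-Lipschitz. Let $A(\mathcal T)$ be the sum of the squared radii. The *crowding* of the sample is
$$\Gamma=\sup_{f,\mathcal T}\Big\{\sum_{i=1}^{2n}\Big[\phi_{\mathcal T}(g_f(z_i))-3\,\mathbb E\phi_{\mathcal T}(g_f(z_i))\Big]-nB\,A(\mathcal T)\Big\}\ \ge0.$$

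## 5 Convergence Analysis

We first prove the contraction principle and then apply it to the PNU risk. All proofs are in the Appendix.

**Assumption 1 (Spread of the proxies).** There is $B\ge1$ with the following property. If $f\in\mathcal F$, $f(x)\ne f(x')$, and an interval $I$ contains both $g_f(x)$ and $g_f(x')$, then
$$P\{g_f\in I\}\le B|I|\qquad\text{and}\qquad Q\{g_f\in I\}\le B|I|.$$

The assumption holds with $g_f=f$ when the scores lie in $[0,1]$ and have densities at most $B$ under $P$ and $Q$. It can also be met for every class, including classes with ties.

**Lemma 2 (Ranks are spread).** For any distribution $W$, if $f(x)\ne f(x')$ and an interval $I$ contains $G_f^W(x)$ and $G_f^W(x')$, then $W\{G_f^W\in I\}\le3|I|$. Hence $g_f=G_f^U$ satisfies Assumption 1 with $B=3/\min(\pi,1-\pi)$.

Set $\lambda=2^{11}nB$. For $i\le n$ and $t\in\mathbb R^{2n}$, define
$$u_i(f)=\sum_{j>n}\operatorname{sign}(f(z_i)-f(z_j)),\qquad\Psi_i(t)=s_i(t)-s_i(t_1,\dots,t_n).$$
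Thus $u_i(f)$ is the centered rank of $z_i$ in the whole sample minus its centered rank among the positives, and $\Psi_i(t_f)$ is its soft version. After symmetrization, the quantity to control is
$$\langle\varepsilon,u(f)\rangle=\underbrace{\langle\varepsilon,\Psi(t_f)\rangle}_{\text{error due to soft ranks}}+\underbrace{\langle\varepsilon,u(f)-\Psi(t_f)\rangle}_{\text{error due to crowding}}.\tag{1}$$

**Lemma 3 (Error due to soft ranks).** For every sample, $w(\Psi(T))\le C\lambda w(T)$ and $\operatorname{diam}\Psi(T)\le4\lambda\operatorname{diam}T$.

**Lemma 4 (Error due to crowding).** Under Assumption 1, $\|u(f)-\Psi(t_f)\|_1\le2\lambda\Gamma$ for every sample and every $f\in\mathcal F$.

**Lemma 5 (Bound on crowding).** For $q\ge1$, we have $\|\Gamma\|_{L^q}\le C(\|w(T)\|_{L^q}+q)$.

To state the main result, define
$$\mathfrak R_n=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^{2n}\varepsilon_ig_f(z_i),\qquad\sigma^2=\sup_{f,f'\in\mathcal F}(P+Q)(g_f-g_{f'})^2.$$

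**Theorem 1 (Contraction principle for the AUC).** Under Assumption 1,
$$\operatorname{Osc}_1(\mathcal F)\le CB\Big(\mathfrak R_n+\frac1n\Big).\tag{2}$$
Moreover, for every $q\ge1$,
$$\Big\|\sup_{f,f'\in\mathcal F}|Z_1(f)-Z_1(f')|\Big\|_{L^q}\le CB\Big(\mathfrak R_n+\sigma\sqrt{\frac qn}+\frac qn\Big).\tag{3}$$

**Remark 1.** The definition of $\mathfrak R_n$ has no absolute value, so it vanishes for a single scorer. Theorem 1 therefore applies to small neighborhoods of an optimum, where fast rates are determined. It has the form one would obtain for a $B$-Lipschitz pointwise loss.

**Corollary 1 (Kernel models).** Let $\mathcal H$ be a reproducing kernel Hilbert space with $k(x,x)\le1$. Let $\mathcal F$ consist of the $f$ with $\|f\|_{\mathcal H}\le1$ whose scores have densities at most $B$ under $P$ and $Q$. Then
$$\mathbb E\sup_{f\in\mathcal F}|\hat R_{\rm PN}(f)-R(f)|\le\frac{CB}{\sqrt n}.$$
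If $\mathcal H$ is separable, let $\nu_j$ be the eigenvalues of the kernel under $(P+Q)/2$. Let $\mathcal F_\delta$ be the part of $\mathcal F$ within $L^2((P+Q)/2)$-distance $\delta$ of some $f_0\in\mathcal F$. Then
$$\operatorname{Osc}_1(\mathcal F_\delta)\le CB\Bigg(\sqrt{\frac1n\sum_j\min(\nu_j,\delta^2)}+\frac1n\Bigg).$$

**Corollary 2 (Uniform Hájek projection).** Suppose that Assumption 1 holds and that $\{g_f\}$ is Donsker for both $P$ and $Q$. Let $H(f)=-(\hat P-P)G_f^Q+(\hat Q-Q)G_f^P$. Then
$$\sqrt n\,\mathbb E\sup_{f\in\mathcal F}|Z_1(f)-H(f)|\to0,$$
and $\sqrt nZ_1$ converges weakly in $\ell^\infty(\mathcal F)$ to a Gaussian process.

We now return to unlabeled data. Let $\kappa=1/\min(\pi,1-\pi)$ and $\Delta(\mathcal F)=\sup_{f,f'\in\mathcal F}|R(f)-R(f')|$.

**Theorem 2 (Largest gain of the PNU risk).** For all distributions $P,Q$, every class $\mathcal F$, every $n$ and every $\gamma\in[0,1]$,
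$$\operatorname{Osc}_1(\mathcal F)\le C\kappa\Big(\operatorname{Osc}_\gamma(\mathcal F)+\frac{\Delta(\mathcal F)}{\sqrt n}+\frac1n\Big).$$

The middle term is a relative error of order $n^{-1/2}$ on risk differences, and it does not affect rates. To see this, let $f^*$ minimize $R$ over $\mathcal F$, and put $\mathcal F(r)=\{f\in\mathcal F:R(f)-R(f^*)\le r\}$. The standard sufficient condition for the PNU minimizer to have excess risk $O_P(r_n)$ [van der Vaart and Wellner, 1996, Section 3.2] is that, for some $\beta\in[0,1)$,
$$\operatorname{Osc}_\gamma(\mathcal F(r))\le r_n^{1-\beta}r^\beta\qquad\text{for all }r\ge r_n.\tag{4}$$

**Corollary 3 (Transfer of rates).** If (4) holds for some $\gamma$, then every minimizer $\hat f$ of the supervised risk $\hat R_{\rm PN}$ over $\mathcal F$ satisfies, for $y\ge1$,
$$\Pr\Big\{R(\hat f)-R(f^*)>y\Big(r_n+\frac1n\Big)\Big\}\le C_\beta\,\kappa\Big(y^{\beta-1}+\frac{\log 2n}{\sqrt n}\Big),$$
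where $C_\beta$ depends only on $\beta$.

**Remark 2.** Theorem 2 concerns the PNU risk with the exact loss, for which that risk is unbiased. It does not rule out gains from other uses of unlabeled data. Our results are statistical and do not make exact AUC maximization computationally easy.

## 6 Examples

In place of experiments, we test the sharpness of the bounds on explicit examples.

### 6.1 Sharpness of the Contraction Principle

**The bound is attained for every class when $P=Q$.** Take $g_f=G_f^P$. Then $\mathbb E[Z_1(f)\mid z_1,\dots,z_n]=-(\hat P-P)g_f$ and $Pg_f=\frac12$. Jensen's inequality, inequality (9) in the Appendix and Theorem 1 give
$$\tfrac12\mathfrak R_n\le\operatorname{Osc}_1(\mathcal F)\le C(\mathfrak R_n+1/n).$$

**The principle fails for accuracy.** Let $P=Q$ be uniform on $[-1,1]$, let $k(x,x')=(xx'+\mathbf 1\{x=x'\})/2$, and let $\delta=n^{-1/3}/2$. For a set $S\subset(0,\delta)$ with at most $n^{2/3}$ points, put $f_S(x)=x/2-\delta\mathbf 1\{x\in S\}$. Then $\|f_S\|_{\mathcal H}^2\le2(\frac14+|S|\delta^2)\le1$, and the score density is $1$.

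The true positive rate $P\{f_S>0\}$ does not depend on $S$. On average, $n^{2/3}/4$ positives fall in $(0,\delta)$, and choosing $S$ among them changes $\hat P\{f_S>0\}$ by order $n^{-1/3}$. Over this class, accuracy therefore converges no faster than $n^{-1/3}$, while the AUC converges at rate $n^{-1/2}$.

### 6.2 Sharpness of the Comparison

**The factor $\kappa$ is necessary.** Let $\pi\le\frac12$. Let $P$ be uniform on $\{+\}\times[0,\pi]$ and $Q$ uniform on $\{-\}\times[0,1]$. Each scorer returns the second coordinate, except that finitely many points of $\{-\}\times[0,\pi]$ receive arbitrary scores in $[0,\pi]$. Then $\Delta=0$ and, for every $n$,
$$\operatorname{Osc}_1=\pi,\qquad\operatorname{Osc}_0=\pi\big(\pi+(1-\pi)\pi\big)\le2\pi^2.$$

**No reverse inequality holds.** Let $P$ be uniform on $[\frac12,1]$ and $Q$ uniform on $[0,\frac12)$. Each scorer is the identity, except that finitely many points of $[\frac12,1]$ are moved within that interval. Then $\Delta=\operatorname{Osc}_1=0$, while $\operatorname{Osc}_\gamma=(1-\gamma)\pi$. The PNU risk can thus oscillate arbitrarily more than the supervised risk.

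## 7 Conclusion

We proved that the exact AUC obeys a contraction principle, both globally and locally. It transfers Rademacher bounds for well-spread scores to the AUC without a margin or a VC condition. It also shows that removing the pairwise remainder with unlabeled data, as the PNU risk does, improves localization rates by at most a factor depending on the class prior. The analogous inequality for general pairwise labels, such as those in Kendall's tau, is not covered by our proof.

## A Detailed Proofs

### A.1 Proof of Lemma 1

The optimality condition for $v=v(t)$ gives $s_i=\sum_j\zeta_{ij}$. Here $\zeta$ is antisymmetric, $|\zeta_{ij}|\le1$, and $\zeta_{ij}=\operatorname{sign}(v_i-v_j)$ whenever $v_i\ne v_j$. Let primes denote the same objects for an input $t'$, which may equal $t$. Then
$$v_i-v_j>v'_k-v'_l\quad\Longrightarrow\quad\zeta_{ij}\ge\zeta'_{kl}.\tag{5}$$

(a) Let $e_i=\chi(v_i-v_i')$ with $\chi$ nondecreasing. If $e_i>e_j$, then $v_i-v_j>v_i'-v_j'$. By (5),
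$$\langle e,s-s'\rangle=\sum_{i<j}(e_i-e_j)(\zeta_{ij}-\zeta'_{ij})\ge0.$$
Hence $\langle e,v-v'\rangle\le\lambda\langle e,t-t'\rangle$. Taking $\chi$ to be the sign function and the identity gives $\|v-v'\|_p\le\lambda\|t-t'\|_p$ for $p=1$ and $p=2$, respectively. Since $s=\lambda t-v$, part (a) follows.

(b) Partition the indices into blocks according to the value of $v_i$. If $v_i>v_j$, then (5) gives $s_i\ge s_j$. Thus $t_i>t_j$, and so $f_i>f_j$. Therefore $\zeta_{ij}=\operatorname{sign}(f_i-f_j)$ whenever $i$ and $j$ lie in different blocks.

For $i,j$ in the same block $J$, we obtain
$$\lambda|t_i-t_j|=\Big|\sum_{k\in J}(\zeta_{ik}-\zeta_{jk})\Big|\le2|J|,\qquad\rho_i-s_i=\sum_{k\in J}\big(\operatorname{sign}(f_i-f_k)-\zeta_{ik}\big).$$
In particular, $|\rho_i-s_i|\le2|J|$, and $\rho-s$ sums to zero over $J$ by antisymmetry. If $f_i$ is constant on $J$, then $\rho$, $t$ and $s$ are constant there, so $\rho=s$ on $J$. Let $\mathcal J$ consist of the remaining blocks. ∎

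### A.2 Proof of Lemma 2

For $y\in\mathbb R$, let $J_y=[W\{f<y\},W\{f\le y\}]$. These intervals are ordered by $y$ and overlap at most in endpoints. The value $G_f^W(x)$ is the midpoint of $J_{f(x)}$.

Suppose that the midpoint of $J_y$ lies in $I$. At least one of $f(x)$ and $f(x')$ differs from $y$. The corresponding midpoint also lies in $I$, at distance at least $|J_y|/2$ from that of $J_y$. Hence $|J_y|/2\le|I|$, and $J_y$ lies within distance $|I|$ of $I$.

Let $\theta$ be uniform on $(0,1)$, and let $y(\theta)$ be the $\theta$-quantile of $f$ under $W$. Then $y(\theta)$ has the law of $f$, and $\theta\in J_{y(\theta)}$. Thus
$$W\{G_f^W\in I\}\le\Pr\{\operatorname{dist}(\theta,I)\le|I|\}\le3|I|.$$
The last claim follows from $P\le U/\pi$ and $Q\le U/(1-\pi)$. ∎

### A.3 Proof of Lemma 3

By Lemma 1(a), $\Psi$ is $4\lambda$-Lipschitz on all of $\mathbb R^{2n}$ in both norms. This gives the diameter bound.

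Apply (F1) to $T$. For $t=t^{(1)}+t^{(2)}$ with $t^{(j)}\in T_j$, we have $\|\Psi(t)-\Psi(t^{(2)})\|_1\le C\lambda w(T)$. The sequence $\Psi(S_k)$ is admissible, and
$$\operatorname{dist}(\Psi(t^{(2)}),\Psi(S_k))\le4\lambda\operatorname{dist}(t^{(2)},S_k).$$
The converse part of (F1) gives $w(\Psi(T_2))\le C\lambda w(T)$. Adding the two bounds proves the lemma. ∎

### A.4 Proof of Lemma 4

Apply Lemma 1(b) either to the whole sample or to the positives alone, and let $M=\sum_{J\in\mathcal J}|J|^2$. It suffices to show that $2M\le\lambda\Gamma$ in each case.

For $J\in\mathcal J$, choose a power of two $r_J\in[8|J|/\lambda,16|J|/\lambda)$. Since $2\le|J|\le2n$, this is an allowed radius. The proxies of the points in $J$ have diameter at most $r_J/4$. Hence some allowed center lies within $r_J/2$ of all of them, and the resulting tent is at least $r_J/2\ge4|J|/\lambda$ at each. For the set $\mathcal T$ of these tents,
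$$\sum_{i=1}^{2n}\phi_{\mathcal T}(g_f(z_i))\ge\frac{4M}\lambda,\qquad A(\mathcal T)\le\frac{256M}{\lambda^2}.$$

The support of each tent contains the proxies of two points with different scores. By Assumption 1, such a tent of radius $r$ has mean at most $2Br^2$ under both $P$ and $Q$. Thus $\sum_i\mathbb E\phi_{\mathcal T}(g_f(z_i))\le4nB\,A(\mathcal T)$, where $f$ and $\mathcal T$ are held fixed in the expectation. Since $\lambda=2^{11}nB$,
$$\Gamma\ge\frac{4M}\lambda-13nB\,\frac{256M}{\lambda^2}=\Big(4-\frac{13}8\Big)\frac M\lambda\ge\frac{2M}\lambda.\qquad∎$$

### A.5 Proof of Lemma 5

**Step 1: Symmetrization.** We use an offset symmetrization, as in [Liang et al., 2015]. Let $a_i=\phi_{\mathcal T}(g_f(z_i))$, and let $a_i'$ be the same quantity on an independent copy of the sample. By Jensen's inequality, we may replace $\mathbb Ea_i$ with $a_i'$ when bounding $\|\Gamma\|_{L^q}$.

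We have $a_i-3a_i'=2(a_i-a_i')-(a_i+a_i')$. Exchanging $z_i$ with its copy changes the sign of the first term only. Insert random signs and split the supremum between the two samples. With $\mu=nB/4$, this gives $\|\Gamma\|_{L^q}\le4\|\Gamma'\|_{L^q}$, where
$$\Gamma'=\sup_{t\in T,\ \mathcal T}\Big\{\sum_i(\varepsilon_i-\tfrac12)\phi_{\mathcal T}(t_i)-\mu A(\mathcal T)\Big\}\ge0.$$

Condition on the sample and apply (F1) to $T$. Since $\phi_{\mathcal T}$ is $1$-Lipschitz, replacing $T$ with $T_2$ in $\Gamma'$ costs at most $Cw(T)$.

**Step 2: A bound at each level.** For $b\in(0,1)$, let $L_b(\mathcal T)$ be the sum of the radii exceeding $b$ among the tents in $\mathcal T$. Define
$$Y_b=\sup_{k\ge0,\ y\in S_k,\ \mathcal T}\Big[\sum_{i:\,\phi_{\mathcal T}(y_i)>b}(\varepsilon_i-\tfrac14)-4\cdot2^k-\mu L_b(\mathcal T)\Big]_+.$$
Only tents of radius greater than $b$ matter in this supremum. There are at most $5/r$ tents of radius $r$, and $\mathbb Ee^{(\varepsilon_i-1/4)/2}\le1$. Bounding the supremum by a sum gives
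$$\mathbb Ee^{Y_b/2}\le1+\sum_{k\ge0}(2e^{-2})^{2^k}\prod_{\text{tents with }r>b}(1+e^{-\mu r/2})\le1+e^{h(b)},$$
where $h(b)=\sum_{r>b}(5/r)e^{-\mu r/2}$ and $r$ runs over the allowed radii.

Consequently $\Pr\{Y_b>2h(b)+x\}\le2e^{-x/2}$, so $\|Y_b\|_{L^q}\le2h(b)+Cq$. The allowed radii are dyadic and satisfy $\mu r\ge2^{-9}$. Hence $\int_0^1h(b)\,db=5\sum_re^{-\mu r/2}\le C$. By Minkowski's inequality,
$$Y=\int_0^1Y_b\,db\quad\text{satisfies}\quad\|Y\|_{L^q}\le Cq.\tag{6}$$

**Step 3: Matching levels with approximations.** Fix $t\in T_2$ and $\mathcal T$. Write $\phi=\phi_{\mathcal T}$ and $I(a)=\{i:\phi(t_i)>a\}$. Then
$$\sum_i(\varepsilon_i-\tfrac12)\phi(t_i)=\int_0^1\sum_{i\in I(a)}(\varepsilon_i-\tfrac12)\,da.$$
Levels with $|I(a)|<32$ contribute at most $16$. The other levels form the disjoint intervals
$$A_k=\{a\in(0,1):2^{k+5}\le|I(a)|<2^{k+6}\},\qquad k\ge0.$$

Fix $k$. Let $y\in S_k$ be nearest to $t$, and put $\eta=2^{-k/2}\|t-y\|_2$. At most $2^k$ indices satisfy $|t_i-y_i|>\eta$. Apart from these indices, the sets $I(a)$ and $\{i:\phi(y_i)>a+\eta\}$ can differ only on
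$$D(a)=\{i:a<\phi(t_i)\le a+2\eta\}.$$
If both $a$ and $a+\eta$ lie in $A_k$, the definition of $Y_{a+\eta}$ therefore gives
$$\begin{aligned}\sum_{i\in I(a)}(\varepsilon_i-\tfrac12)&\le Y_{a+\eta}+4\cdot2^k+\mu L_{a+\eta}(\mathcal T)+\tfrac54\big(2^k+|D(a)|\big)-\tfrac14|I(a)|\\&\le Y_{a+\eta}+\mu L_{a+\eta}(\mathcal T)+\tfrac54|D(a)|,\end{aligned}$$
where the last step uses $|I(a)|/4\ge8\cdot2^k$.

The sets $I(a)$ are nested, so fewer than $2^{k+6}$ indices occur in them for $a\in A_k$. Each index belongs to $D(a)$ for a set of levels of length at most $2\eta$. Thus $\int_{A_k}|D(a)|\,da\le2^{k+7}\eta$.

The levels $a\in A_k$ with $a+\eta\notin A_k$ have total length at most $\eta$, and they contribute at most $2^{k+5}\eta$. The whole contribution of $A_k$ is therefore at most
$$\int_{A_k}\big(Y_b+\mu L_b(\mathcal T)\big)\,db+192\cdot2^{k/2}\operatorname{dist}(t,S_k).$$

Now sum over $k$. Since $\int_0^1L_b(\mathcal T)\,db=A(\mathcal T)$, fact (F1) gives
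$$\sum_i(\varepsilon_i-\tfrac12)\phi(t_i)-\mu A(\mathcal T)\le16+Y+Cw(T).$$
Hence $\Gamma'\le16+Y+Cw(T)$. Apply (6) conditionally on the sample, and then take the $L^q$ norm over the sample. ∎

### A.6 Proof of Theorem 1

Fix $f_0\in\mathcal F$, and let
$$K_f(x,x')=\operatorname{sign}(f(x)-f(x'))-\operatorname{sign}(f_0(x)-f_0(x')).$$
The variable $X=\sup_{f,f'}|Z_1(f)-Z_1(f')|$ satisfies
$$X\le\sup_f\big|\big((\hat P-P)\otimes\hat Q\big)K_f\big|+\sup_f\big|\big(P\otimes(\hat Q-Q)\big)K_f\big|.$$
By Jensen's inequality, replacing $P$ with $\hat P$ can only increase the $L^q$ norm of the second term. That term then has the form of the first with the two classes exchanged. It therefore suffices to bound the first.

Symmetrize over the positives, conditionally on the negatives. By (1) and Lemma 4, the $L^q$ norm of the first term is at most
$$\frac2{n^2}\Big\|\sup_f|\langle\varepsilon,u(f)-u(f_0)\rangle|\Big\|_{L^q}\le\frac2{n^2}\Big\|\sup_f|\langle\varepsilon,\Psi(t_f)-\Psi(t_{f_0})\rangle|+4\lambda\Gamma\Big\|_{L^q}.$$
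Apply (F2) conditionally on the sample, followed by Lemmas 3 and 5. Since $\lambda=2^{11}nB$,
$$\|X\|_{L^q}\le\frac{CB}n\Big(\|w(T)\|_{L^q}+\sqrt q\,\|\operatorname{diam}T\|_{L^q}+q\Big).\tag{7}$$
For $q=1$, the relations $\operatorname{diam}T\le Cw(T)$ and $\mathbb Ew(T)=n\mathfrak R_n$ give (2).

For general $q$, put $h_f=g_f-g_{f_0}$ and $V=\sup_f|\sum_i\varepsilon_ih_f(z_i)|$. By Jensen's inequality and (F3),
$$\|w(T)\|_{L^q}\le\|V\|_{L^q}\le C\big(n\mathfrak R_n+\sigma\sqrt{qn}+q\big).\tag{8}$$
Also $(\operatorname{diam}T)^2\le4\sup_f\sum_ih_f(z_i)^2$. Symmetrization and the usual contraction principle, applied to the square on $[-1,1]$, give
$$\|(\operatorname{diam}T)^2\|_{L^q}\le4n\sigma^2+C\|V\|_{L^q}.$$
Thus $\sqrt q\,\|\operatorname{diam}T\|_{L^q}\le C(\sigma\sqrt{qn}+q+\|V\|_{L^q})$. Substituting this bound and (8) into (7) proves (3). ∎

### A.7 Proof of Theorem 2

For a family $h=(h_f)_{f\in\mathcal F}$, write
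$$\operatorname{rad}_P(h)=\mathbb E\sup_f\frac1n\sum_{i\le n}\varepsilon_ih_f(z_i),\qquad\operatorname{osc}_P(h)=\mathbb E\sup_{f,f'}(\hat P-P)(h_f-h_{f'}),$$
and define $\operatorname{rad}_Q$ and $\operatorname{osc}_Q$ in the same way. We have
$$\operatorname{osc}_P(h)\le4\operatorname{rad}_P(h),\qquad\operatorname{rad}_P(h)\le\operatorname{osc}_P(h)+\frac{\sup_{f,f'}|Ph_f-Ph_{f'}|}{\sqrt n}.\tag{9}$$
The first inequality is symmetrization. For the second, write $h_f=(h_f-Ph_f)+Ph_f$. With an independent copy $\hat P'$, the centered part contributes at most $\mathbb E\sup_f(\hat P-\hat P')h_f\le\operatorname{osc}_P(h)$. The constant part is bounded using $\mathbb E|\sum_{i\le n}\varepsilon_i|\le\sqrt n$.

The case $\gamma=1$ is trivial, so assume $\gamma<1$. Put
$$E=\operatorname{Osc}_\gamma+\frac\Delta{\sqrt n}+\frac1n,\qquad\alpha=(1-\gamma)\pi,\qquad h_f=\alpha G_f^P+(1-\alpha)G_f^Q.$$
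Then $\mathbb E[Z_\gamma(f)\mid z_1,\dots,z_n]=-(\hat P-P)h_f$, so $\operatorname{osc}_P(h)\le\operatorname{Osc}_\gamma$. Since $Ph_f=\alpha/2+(1-\alpha)(1-R(f))$, inequality (9) gives $\operatorname{rad}_P(h)\le E$.

The function $h_f$ is the rank function under $\alpha P+(1-\alpha)Q$. By Lemma 2, it satisfies Assumption 1 for the pair $(P,P)$ with $B=3/\alpha$. For that pair, the conditional mean of the supervised error given the first sample is $-(\hat P-P)G_f^P$. Since $PG_f^P=\frac12$, inequality (9), Jensen's inequality and (2) give
$$\operatorname{rad}_P(G^P)\le\operatorname{osc}_P(G^P)\le\frac C\alpha\Big(2\operatorname{rad}_P(h)+\frac1n\Big)\le\frac{CE}\alpha.$$

Next,
$$G_f^U=\frac{1-\pi}{1-\alpha}\,h_f+\frac{\pi-\alpha}{1-\alpha}\,G_f^P,$$
where the coefficients lie in $[0,1]$ and $[0,\pi]$, respectively. Hence $\operatorname{rad}_P(G^U)\le CE/(1-\gamma)$. The same argument applies with the classes exchanged, so
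$$\operatorname{rad}_P(G^U)+\operatorname{rad}_Q(G^U)\le\frac{CE}{1-\gamma}.\tag{10}$$

If $\gamma\le\frac12$, apply (2) with $g_f=G_f^U$ and $B=3\kappa$. By (10), $\operatorname{Osc}_1\le C\kappa E$.

If $\gamma>\frac12$, then (9) and (10) give $(1-\gamma)\operatorname{Osc}_0\le CE$. The identity $\gamma Z_1=Z_\gamma-(1-\gamma)Z_0$ then gives $\operatorname{Osc}_1\le CE$. ∎

### A.8 Proofs of the Corollaries

**Corollary 1.** Take $g_f=(f+1)/2$, which satisfies Assumption 1 with constant $2B\ge1$. Let $\xi=\sum_i\varepsilon_ik(z_i,\cdot)$. Then $\mathfrak R_n\le\mathbb E\|\xi\|_{\mathcal H}/(2n)\le n^{-1/2}$. A single scorer satisfies $\mathbb E|Z_1(f_0)|\le n^{-1/2}$, so (2) gives the first claim.

For the second claim, let $\Sigma$ be the second-moment operator of $k(x,\cdot)$ under $(P+Q)/2$, and let $\Lambda=I+\Sigma/\delta^2$. Every $f\in\mathcal F_\delta$ satisfies $\|\Lambda^{1/2}(f-f_0)\|_{\mathcal H}^2\le5$. Moreover,
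$$\mathbb E\|\Lambda^{-1/2}\xi\|_{\mathcal H}^2=2n\operatorname{tr}(\Lambda^{-1}\Sigma)\le2n\sum_j\min(\nu_j,\delta^2).$$
The Cauchy–Schwarz inequality bounds $\mathfrak R_n$, and (2) completes the proof. ∎

**Corollary 2.** Partition $\mathcal F$ into a minimal number $N_\delta$ of cells whose proxies have $L^2(P+Q)$-diameter at most $\delta$. Let $\mathfrak R_n(\delta)$ be the largest Rademacher complexity of a cell. For a bounded Donsker class, asymptotic equicontinuity [van der Vaart and Wellner, 1996, Section 2.3] and Sudakov's minoration [Ledoux and Talagrand, 1991, Section 3.3] give
$$\lim_{\delta\to0}\limsup_{n\to\infty}\sqrt n\,\mathfrak R_n(\delta)=0,\qquad\lim_{\delta\to0}\delta\sqrt{\log N_\delta}=0.$$

Apply (3) to each cell with $q=1+\log N_\delta$, and use $\mathbb E\max_j|X_j|\le e\max_j\|X_j\|_{L^q}$. The expected largest within-cell oscillation of $\sqrt nZ_1$ then tends to zero as $n\to\infty$ and then $\delta\to0$. This gives asymptotic tightness. Finite-dimensional convergence is the central limit theorem for two-sample U-statistics.

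The two terms of $H$ are conditional expectations of $Z_1$, so the same oscillation bound holds for $Z_1-H$ up to a factor of three. For one representative $f$ of each cell, orthogonality of the degenerate terms gives $\mathbb E(Z_1(f)-H(f))^2\le n^{-2}$. These finitely many terms are $o(n^{-1/2})$, which proves the remaining claim. ∎

**Corollary 3.** Let $r=2^jy(r_n+1/n)$ with $j\ge1$. If the excess risk of $\hat f$ lies in $(r/2,r]$, then $\hat f\in\mathcal F(r)$ and $Z_1(f^*)-Z_1(\hat f)>r/2$. We have $\Delta(\mathcal F(r))\le r$. By Markov's inequality, Theorem 2 and (4), this event has probability at most
$$\frac{2\operatorname{Osc}_1(\mathcal F(r))}r\le C\kappa\Big((2^jy)^{\beta-1}+n^{-1/2}+(2^jy)^{-1}\Big).$$
The excess risk is at most $1$, so at most $1+\log_2n$ values of $j$ can occur. Summing over them completes the proof. ∎
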